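# Pareto Fronts of String Diagrams of Random Mean Payoff Games: The Price of Reusing Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compositional solver of Watanabe, Eberhart, Asada and Hasuo summarizes each part of a mean payoff game by its non-dominated strategies. It was evaluated on diagrams whose components have random weights and are used many times. We study the expected size of this summary, the Pareto front, at one entrance and for a fixed number k ≥ 2 of exits. The graph is arbitrary, each weight is uniform on an interval of length 1/φ in [−1,1], and n counts the positions of the composed game.

Without reuse, the expected size is O((n²φ)^{k−1}) for bounded out-degree, with loops allowed. This is tight when φ ≥ 2 and n is large compared with log φ. With reuse but without loops, the largest expected size for weights uniform on [−1,1] is n^{Θ(log n)}. The lower bound is a game that runs Karmarkar–Karp differencing on its own weights, and the upper bound is an isolation argument. With both reuse and loops, a bound of 2^{n^{o(1)}} for three exits would imply P ≠ NP.

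## 1 Introduction

Watanabe, Eberhart, Asada and Hasuo [18] build mean payoff games (MPGs) from *open* MPGs by string diagrams, and solve them one subdiagram at a time. Their implementation CompMPG keeps the *meager semantics* of each subdiagram, that is, the outcomes of its non-dominated strategies. At a single entrance this is a Pareto front with one objective per exit. The size of these fronts governs the cost of the method.

A front can be exponentially large, already with two exits. Nevertheless, the experiments in [18], which use random weights, run quickly. They single out two parameters: the arity, and the degree to which components are repeated. Repetition saves work because a repeated component is solved only once.

Repetition has a second effect. All copies of a random component carry the *same* weights, so a diagram can make its noise cancel. We therefore ask: **do random weights keep fronts small, and does this survive the reuse of components?**

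The table gives our answer for a fixed number k ≥ 2 of exits and weights uniform on [−1,1]. Here n counts the positions of the composed game, including all copies.

| Expected front size | Loop-free | With loops |
|---|---|---|
| No reuse | polynomial | polynomial |
| Reuse | n^{Θ(log n)} in the worst case | 2^{n^{Ω(1)}} in the worst case, if k ≥ 3 and NP ⊆ P/poly |

The lower-left entry is the main result. Reuse destroys the polynomial bound, because a game can subtract nearby weights from each other recursively and so produce very small numbers. Without loops, however, it can do essentially no better than this.

Our contributions are the following.

1. For loop-free diagrams with reuse, an n^{O(log n)} bound on every fixed moment (Thm. 13), and an n^{Ω(log n)} lower bound that holds with high probability (Thm. 17).
2. For diagrams without reuse, polynomial bounds on every fixed moment, tight in n and φ for bounded out-degree and n large compared with log φ (Thm. 12).
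3. A complexity-theoretic obstacle to extending the first upper bound to loops (Thm. 18).
4. Expected running time bounds at bounded arity, for a solver that prunes each entrance separately (Cor. 20). The meager semantics itself can be exponential almost surely with two entrances (Prop. 19).

**Related Work.** Watanabe [17] introduced entrance-wise Pareto fronts for open parity games, with a compositional algorithm. The solver in §7 follows that design, and our contribution there is its analysis.

Smoothed bounds on Pareto sets go back to Beier and Vöcking [2]. For d perturbed objectives and one arbitrary objective, Brunsch and Röglin [3] prove O(n^{2d}φ^d) for quasiconcave densities, improving on [14], and they also bound higher moments. Those results need linear objectives with independent coefficients. Our objectives are minima over the opponent's paths, and they all share their coefficients.

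Closed MPGs have smoothed polynomial algorithms [1, 11, 12], and now strongly polynomial ones; see [4]. These solve one game. A front describes all ways of closing a game at once, and its size is not bounded by those results.

Closest to Thm. 12 are the bounds on the expected number of linear regions of feedforward networks whose biases have bounded joint densities [8, 16]. Thm. 12 covers loops and higher moments and has a matching lower bound. Reused weights have no joint density, and we know of no earlier bound in that setting.

We borrow several ideas. Folding is standard in depth separation [15]. Doubling path lengths comes from Gusfield [7] and from the isolation argument of Fenner, Gurjar and Thierauf [6]. Differencing is due to Karmarkar and Karp [10], and its analysis through exponential spacings follows Yakir [19]. Section 6 was suggested by the power of sign queries with small coefficients [9].

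**Organization.** We define fronts and the random model in §2, and give two counting tools in §3. The three regimes are treated in §4–§6. We return to compositional solving in §7. Three routine proofs are in the appendices.

**Notations.** We write [k] = {1,…,k} and ‖X‖_c = (E|X|^c)^{1/c}, where c is a positive integer. Distances between vectors use the maximum norm. We let max ∅ = −∞ and min ∅ = +∞.

## 2 Pareto Fronts of Random Open Mean Payoff Games

### 2.1 Open Games and Their Fronts

**Definition 1 (open MPG [18]).** An *open MPG* is a finite directed graph whose vertices are *entrances*, *positions*, and *exits* 1,…,k. Each position v has a role ∃ or ∀ and a weight w(v) ∈ ℝ. An entrance has no predecessor and exactly one successor. An exit has no successor and at most one predecessor. The game is *loop-free* if the graph is acyclic.

Strategies are memoryless. A player who cannot move loses, and ∃ wins an infinite play iff its lower mean weight is nonnegative. The *weight of a path* is the total weight of its vertices other than the last. Until §7, a game has one entrance, whose successor is a position v₀.

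**Definition 2 (front).** An ∃-strategy σ is *safe* if no negative cycle and no stuck ∃-position is reachable from v₀ under σ. Its *outcome* is the vector a ∈ (ℝ∪{∞})^k, where a_j is the least weight of a σ-consistent path from v₀ to exit j. The *front* Fr(A) is the set of coordinatewise maximal outcomes of safe strategies. A point is *finite* if all its coordinates are finite.

For one entrance this is the meager semantics of [18]. The inner pruning there keeps the cheapest play to each exit, and the outer pruning keeps the maximal vectors.

Let x ∈ (ℝ∪{−∞})^k. A play pays +∞ if ∃ wins it, −∞ if ∀ wins it, and its weight plus x_j if it ends at exit j. Let p_x(v) be the max-min payoff from a position v, and let p_x(j) = x_j. Then

$$p_x(v_0)=\max_{a\in \mathrm{Fr}(A)}\ \min_{j:\,a_j<\infty}(a_j+x_j).\tag{1}$$

For x ∈ ℝ^k, the set of vertices of finite value does not depend on x. Finite values are 1-Lipschitz in x, and adding a constant to all coordinates of x adds it to them.

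Write opt_v for the maximum over the successors of v if v belongs to ∃, and for the minimum otherwise. A *certificate for x* is a map y from positions and exits to ℝ∪{−∞} with y(j) = x_j at exits and y(v) ≤ w(v) + opt_v y at positions. The next lemma is standard; see Appendix A.

**Lemma 3 (Bellman equations).** For θ ∈ ℝ, we have p_x(v) ≥ θ iff some certificate for x has y(v) ≥ θ. Moreover, p_x(v) = w(v) + opt_v p_x at every position.

### 2.2 Random Weights and Reuse

**Definition 4 (random game).** Let φ ≥ 1/2. In a *φ-random game*, each position has a label, and positions with the same label have the same role. Each label i has a weight ω_i, uniform on a prescribed interval of length 1/φ in [−1,1]. The ω_i are independent, and each position has the weight of its label. The game is *independent* if all positions have different labels, and *uniform* if φ = 1/2.

A string diagram over random components gives such a game: label each position by the position of which it is a copy. If no component is reused, the game is independent.

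Conversely, every φ-random game is such a diagram, up to polynomially many dead ends. Use one single-position component per label, leave its unused entrances unreachable, and send its unused exits to stuck positions of the same role. This does not change the front.

Almost surely no simple cycle has weight zero. We assume this throughout.

## 3 Tight Paths and Folds

### 3.1 Upper Bounds from Tight Paths

**Definition 5 (tight edges).** Let x ∈ ℝ^k. An edge (v,u) from a position is *ε-tight at x* if p_x(v) and p_x(u) are finite and its *slack* |p_x(v) − w(v) − p_x(u)| is at most ε. *Tight* means 0-tight. Let ν(x,ε) be the maximum, over exits j, of the number of different weights of simple ε-tight paths from v₀ to j.

Slacks are 2-Lipschitz in x, and do not change when a constant is added to x.

**Lemma 6 (witnesses).** Suppose A has at most n positions, with weights in [−1,1]. For each a ∈ Fr(A) other than (∞,…,∞), there is x^a ∈ [−3n,3n]^{k−1}×{0} such that every finite a_j is the weight of a simple path from v₀ to j that is tight at x^a.

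*Proof.* Let x_j = −a_j if a_j is finite, and x_j = −2n otherwise. Any other b ∈ Fr(A) has b_j < a_j for some j, and then b_j + x_j < 0. So near x the maximum in (1) is attained by a.

Fix j with a_j finite. For small η > 0, the value of v₀ at x − ηe_j is −η. Following optimal successors gives a tight path. It is simple and ends at an exit, since a tight cycle would have weight zero. Some path π, ending at j′ say, occurs for arbitrarily small η. For these η,

$$-\eta=w(\pi)+x_{j'}-\eta\cdot[j'=j].$$

Hence j′ = j and w(π) = a_j. By continuity, π is tight at x. Subtract x_k from all coordinates of x to obtain x^a. ∎

The next statement reduces the size of the whole front to an estimate at a single, deterministic x.

**Proposition 7 (covering).** Let A be a φ-random game with k exits and at most n positions, and let 0 < ε₀ ≤ 1. Suppose that

$$\Pr[\nu(x,\varepsilon)>B]\le(\varepsilon/\varepsilon_0)^{ck}\qquad\text{for all }x\in\mathbb R^k,\ 0<\varepsilon\le\varepsilon_0 .$$

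Then ‖ |Fr(A)| ‖_c ≤ (2^k+1)(B+1)^k(7n/ε₀)^{k−1}.

*Proof.* Cover the box of Lem. 6 by M ≤ (7n/ε₀)^{k−1} cubes of dimension k−1 and side ε₀, and subdivide them dyadically. Call a cube with centre x and side ε *bad* if ν(x,ε) > B, and *good* otherwise. Let Y_i count the bad cubes at level i. By Minkowski's inequality,

$$\|Y_i\|_c\le M2^{i(k-1)}2^{-ik}=M2^{-i}.$$

So ΣY_i is almost surely finite. Every point of the box then lies in a good cube that has level 0 or a bad parent. There are at most M + 2^{k−1}ΣY_i such cubes.

If x^a lies in a good cube of side ε, the paths of Lem. 6 are ε-tight at its centre. Each coordinate of a therefore has at most B+1 possible values, counting ∞. If (∞,…,∞) belongs to the front, it is the only point. In all cases |Fr(A)| ≤ (B+1)^k(M + 2^{k−1}ΣY_i), and the claim follows. ∎

### 3.2 Lower Bounds from Folds

A *fold by d* is a map

$$(X,Y)\mapsto(\max\{X,Y\}+e,\ \min\{X,Y\}+e+d)$$

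for some constant e. It sends t = X − Y to |t| − d, and changes X + Y by a constant.

A *folding game* has two exits, and its value p_x(v₀) is obtained as follows: add constants to x₁ and x₂, apply a sequence of folds, take the minimum, and add a constant. Let g be the composite of the corresponding maps t ↦ |t| − d. It is piecewise linear with slopes ±1.

**Lemma 8 (breakpoints).** If |g| has β breakpoints, the front has at least (β+1)/2 finite points.

*Proof.* Along x = (t/2, −t/2), the value is const − |g(t + const)|/2. This function has (β+1)/2 strict local maxima. By (1), it is the maximum of the functions min{a₁ + t/2, a₂ − t/2}. A strict local maximum is also one for any of these functions that attains the value there. It is thus the unique peak belonging to a finite point a. ∎

**Lemma 9 (ladder).** Let d₀,…,d_J > 0 satisfy d_{j−1} ≤ P·d_j for an integer P. Suppose a folding game folds P times by d₁, then P times by d₂, and so on up to d_J. Then its front has at least d₀/d_J finite points.

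*Proof.* A fold by d turns the bound |t| ≤ R into |t| ≤ max{R − d, d}. Hence |g| ≤ d_J on [−d₀,d₀]. Linear pieces of |g| in this interval have length at most d_J, so β ≥ 2d₀/d_J − 1. ∎

Taking d_j = 2^{−j} gives exponential fronts for suitably chosen weights. The question is whether a game can build such a ladder from random weights.

**Lemma 10 (cascade).** Let A have two exits, and attach B to its first exit. If a ∈ Fr(A) and b ∈ Fr(B) are finite, then (a₁ + b, a₂) is a finite point of the front of the composite. Different pairs give different points.

*Proof.* The vector is the outcome of a safe strategy. Suppose another safe strategy dominates it, and let a′ be the outcome of its restriction to A. Then a′₂ ≥ a₂, so a′₁ ≤ a₁ by maximality. Thus B is reached, and the restriction to B is safe, with some outcome b′. From a′₁ + b′ ≥ a₁ + b we get b′ = b and a′ = a. Finally, a₂ determines the maximal point a, and hence b. ∎

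## 4 Diagrams without Reuse

We first show that many simultaneous near-ties are unlikely. Loops prevent us from revealing weights in a topological order, so we change variables instead.

**Lemma 11 (near-ties).** Consider an independent φ-random game, a vector x ∈ ℝ^k, and a forest F with r edges on some of the positions. The probability that p_x is finite on F, and that |p_x(u) − p_x(u′)| ≤ η for all edges uu′ of F, is at most (4φη)^r.

*Proof.* Write p = p_x. For a position v of finite value, let β(v) be its first optimal successor in a fixed order. The map β has no cycles. Call the number of β-steps from v to an exit the *depth* of v.

Root each tree of F at its first vertex of least depth. There are at most 2^r possible rootings. Fix one, with parent map π and set I of r non-roots. Let Ω be the set of weight vectors in our event that give this rooting. Define Ψ(w) = w̃ on Ω by

$$\tilde w(u)=p(u)-p(\pi u)\quad(u\in I),\qquad \tilde w(v)=w(v)\quad(v\notin I).$$

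Let Ã be the game in which each u ∈ I has πu as its only successor. Then p solves the Bellman equations of Ã with weights w̃.

*Ψ does not decrease volume locally.* Split Ω into finitely many pieces according to β and its domain. On a piece, p and Ψ are given by affine formulas with integer linear parts. The formula for Ψ is invertible. Indeed, we recover p from w̃ by following π inside I and β outside I. This terminates, because π-steps lead to a root of no greater depth and β-steps decrease depth. We then recover w(u) = p(u) − p(βu).

So the determinant is a nonzero integer. In particular, we may discard the null set on which w̃ gives some simple cycle of Ã weight zero.

*Ψ is injective on what remains.* Suppose Ψ(w) = Ψ(w′), with values p and p′. By memoryless determinacy [5], the set {p = +∞} is the winning region of ∃ when exits count as losses for her. Likewise, {p = −∞} is the winning region of ∀ when exits count as losses for him. Winning strategies stay in these regions, which avoid I, and w = w′ outside I. By symmetry, p and p′ have the same infinite values.

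Suppose p − p′ has a positive maximum on the remaining vertices, attained at v. Then v is a position. In Ã, choose a p-optimal successor u if v belongs to ∃, and a p′-optimal one otherwise. The Bellman equations give p(u) − p′(u) ≥ p(v) − p′(v). Equality follows, and so does p(v) = w̃(v) + p(u). Repeating this step produces a cycle of w̃-weight zero, a contradiction. By symmetry p = p′, and hence w = w′.

Now fix the weights outside I. The corresponding slice of Ω maps injectively into [−η,η]^I without loss of volume. Its probability is at most (2ηφ)^r. Sum over the rootings. ∎

Call two positions *siblings* if they have a common predecessor. Let m ≥ 1 bound the number of sibling pairs. We can always take m = n², and m = O(n) for bounded out-degree.

**Theorem 12 (no reuse).** Fix c and k.

1. Every independent φ-random game with k exits and at most n positions satisfies ‖ |Fr(A)| ‖_c = O((nmφ)^{k−1}).
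2. Let k ≥ 2, φ ≥ 2 and n ≥ C_k log φ, for a suitable constant C_k. Some loop-free independent φ-random game with k exits, at most n positions and out-degree at most two satisfies E|Fr(A)| = Ω((n²φ)^{k−1}).

*Proof.* (1) Fix x and ε, and let r = ck. Join two siblings if their values are finite and differ by at most 2ε. By Lem. 11, this graph contains a forest with r edges with probability at most (8mφε)^r.

If it does not, the set Z of its non-isolated vertices has fewer than 2r elements. Whenever a position has ε-tight edges to two or more positions, all of them lie in Z. Also, exit j has at most one predecessor. So a simple ε-tight path from v₀ to j is determined by its subsequence of vertices in Z. Hence ν(x,ε) ≤ (2r)^{2r}. Apply Prop. 7 with ε₀ = 1/(8mφ).

(2) Let h = 1/φ, and let ℓ ≥ max{2, log₂φ} be an integer. We build a folding game. It starts with one position in front of each exit and ends with a ∀-position taking the minimum. Each fold consists of an ∃-position with weight in [−h,0] and a ∀-position with weight in [γ,γ+h], where 0 ≤ γ ≤ 1/2. Both have the previous pair of positions as successors. This is a fold by some d ∈ [γ,γ+2h].

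With γ = min{R/2,1/2}, the fold turns |t| ≤ R + 2h into |t| ≤ R − γ + 2h. So O(ℓ) folds map [−ℓ,ℓ] into [−3h,3h].

Append ℓ folds with γ = 0, and let g_i be the composite up to the i-th of them. They preserve [−3h,3h]. Each d now has the triangular density f on [0,2h]. We have f ≥ φ/2 on [h/2,3h/2], and every subinterval of [0,2h] of length h/2 has probability at least 1/8.

For each y ∈ [0,3h], the set of d with |y − d| ∈ [h/2,3h/2] contains such a subinterval. Thus E f(|g_i(t)|) ≥ φ/16 for all i ≥ 1 and |t| ≤ ℓ. Since slopes are ±1, the expected number of zeros of g_{i+1} is at least

$$\int_{-\ell}^{\ell}\mathbb E\,f(|g_i(t)|)\,dt\ \ge\ \ell\varphi/8 .$$

Each zero is a breakpoint of |g_{i+1}|, and almost surely a new one. Breakpoints survive later folds, since the function stays locally symmetric about them and has nonzero slope. By Lem. 8, the front has Ω(ℓ²φ) finite points in expectation.

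Combine k−1 independent copies by Lem. 10, and take ℓ = Θ(n/k). ∎

## 5 Loop-free Diagrams with Reuse

### 5.1 The Upper Bound

With reuse, the gap between two values can be a combination of weights that the game has selected *because* it is small. We control this by revealing the weights digit by digit. After a few more digits, the number of competing paths is under control for twice the previous length.

**Theorem 13 (upper bound with reuse).** Let n ≥ max{2,k}. Every loop-free φ-random game with k exits and at most n positions satisfies

$$\big\||\mathrm{Fr}(A)|\big\|_c\ \le\ \varphi^{k-1}\,n^{O(ck^2\log n)} .$$

*Proof.* Fix x. The *type* of a path counts how often each label occurs among its vertices other than the last. Types have entries in {0,…,n}, and the weight of a path is ⟨type, ω⟩. Put

$$q=ck,\qquad r=q+1,\qquad B=(n+1)^{r-1}.$$

Any set of more than B types contains r+1 affinely independent ones. Otherwise, projection onto some r−1 coordinates would be injective on it. Let K ≥ 2 be the least integer with

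$$K^r\ \ge\ 4n^2\,(nB^2)^{r+1}\,(24n^2)^r .\tag{2}$$

Then K = n^{O(r)}.

*Revealing digits.* Divide the interval of each ω_i into K^t equal parts of length h_t = K^{−t}/φ. Let 𝓕_t record which parts contain the weights. Given 𝓕_t, the vector ω is uniform in a cube of side h_t. Let ω^{(t)} be its lower corner.

Since the game is loop-free, the set of vertices of finite value does not depend on ω. Finite values are n-Lipschitz in ω, and slacks are 2n-Lipschitz. Let H_t be the graph of edges that are 4nh_t-tight at x under the weights ω^{(t)}. It has the following properties.

- H_t is determined by 𝓕_t.
- H_{t+1} ⊆ H_t, because 4nh_{t+1} + 2nh_t ≤ 4nh_t.
- Under the true weights, H_t contains every h_t-tight edge, and all its edges are 6nh_t-tight.

Let τ_i be the least t such that, between any two vertices, the paths of H_t with at most 2^i edges have at most B types. These are nondecreasing stopping times, and τ₀ = 0.

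*Doubling the length.* Condition on 𝓕_t and τ_i = t. A path with at most 2^{i+1} edges splits at a position into two paths with at most 2^i edges. So for each pair (u,v), such paths in H_t have at most nB² types. This list of candidates is determined by 𝓕_t.

Suppose τ_{i+1} > t + d. Then for some pair (u,v), there are r+1 affinely independent candidates realized by paths in H_{t+d}. Each of these paths has true weight within 6n²h_{t+d} of p_x(u) − p_x(v). Taking differences gives r linearly independent integer linear forms, each of absolute value at most 12n²h_{t+d} at ω.

For fixed forms, choose r coordinates on which they have a nonzero minor. That minor has absolute value at least one. So the conditional probability of this event is at most (24n²K^{−d})^r. There are at most 4n² pairs (u,v). A union bound and (2) show that Δ = τ_{i+1} − τ_i satisfies

$$\Pr[\Delta>d\mid\mathcal F_{\tau_i}]\le K^{-r(d-1)} .$$

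Since r = q+1, it follows that

$$\mathbb E[K^{q\Delta}\mid\mathcal F_{\tau_i}]\le K^{2q}\Big(1+\sum_{d\ge1}K^{qd}K^{-rd}\Big)\le 2K^{2q}.$$

*Conclusion.* Let L = ⌈log₂n⌉. Iterating the last bound gives E K^{qτ_L} ≤ (2K²)^{qL}. All paths have at most n ≤ 2^L edges, so ν(x,ε) ≤ B whenever ε ≤ h_{τ_L}. By Markov's inequality,

$$\Pr[\nu(x,\varepsilon)>B]\le\Pr[K^{\tau_L}>1/(\varphi\varepsilon)]\le\big(\varphi\varepsilon(2K^2)^L\big)^q .$$

Apply Prop. 7 with ε₀ = 1/(φ(2K²)^L). ∎

### 5.2 The Lower Bound

Let ω₁,…,ω_s be independent and uniform on [−1,1]. A *circuit* is an acyclic network of binary max and min gates and unary gates y ↦ y ± ω_i. It has no constants, and it cannot add two computed numbers.

To turn circuits into games, we use two more labels ∃ and ∀, with the corresponding roles. The labels 1,…,s have role ∃. Let Σ be the sum of all s+2 weights.

A *block* is a chain of positions that uses each label once and ends with label ∃ or ∀, as we choose. Its total weight is Σ. Repeating or omitting label i gives a block of weight Σ ± ω_i.

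**Lemma 14 (compilation).** For every circuit with one output, there is a loop-free uniform random game, of size polynomial in s and the circuit size, whose value is the output plus a constant depending only on the weights.

*Proof.* Insert identity gates so that each input feeds a single gate and all paths from an input to the output have the same number D of gates. Replace each gate by a block, whose last position moves to the arguments of the gate. The value is the output plus DΣ. ∎

Now let s = 16^J and s_j = s/2^j. We define lists δ^j of length s_j by differencing. Let δ⁰ = (ω₁,…,ω_s). If δ^j_{(1)} < δ^j_{(2)} < ⋯ is the list δ^j in increasing order, let

$$\delta^{j+1}_i=\delta^j_{(i+1)}-\delta^j_{(i)}\qquad(i\in[s_{j+1}]).$$

Let R_j = max_i |δ^j_i|, and let G_j be the least distance between two entries of δ^j. Put P = s⁵. The following estimate is proved in Appendix B.

**Lemma 15 (differencing).** With probability 1 − O(J/s), for all j < J,

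$$R_{j+1}\le s^{-1/3}R_j\qquad\text{and}\qquad P\,G_j\ge 2R_j .\tag{3}$$

The numbers R_j will be our ladder. The difficulty is that every use of a computed number needs its own copy of the circuit that adds it. Selecting each entry of δ^{j+1} separately would multiply the size by a power of s at every level. We instead add all entries in parallel, on different wires, and compute the sorting permutation only once.

**Lemma 16 (adding R_j).** Let s be large. For each j ≤ J there is a circuit of size s^{O(1)}, whose wiring does not depend on ω, that computes z ↦ z + R_j whenever (3) holds.

*Proof.* A *positive bank of level j* is a circuit with data inputs y_i, for i ∈ [s_j], whose i-th output is y_i + δ^j_i whenever |y_i − z| ≤ 3R_j. This must hold whatever the other data inputs are. A *negative bank* subtracts instead. Banks may read z and *controls* of lower levels. Controls depend only on z and ω, and are built once and shared. Unused data inputs receive z.

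A bank of level 0 consists of s unary gates. Suppose we have banks of level j.

*Extreme values.* Feed z to all inputs of a positive and a negative bank. The maximum of the outputs is z + R_j, as the lemma requires. Repeating this once gives ⊤ = z + 2R_j. Using minima gives ⊥ = z − 2R_j.

*Controls.* Let j < J and a ≠ b. Start from z and repeat the following P times: add δ^j_a with a positive bank, subtract δ^j_b with a negative bank, and clamp to [⊥,⊤] with a max and a min gate. All bank inputs are within 3R_j of z. By (3), the result is ⊤ if δ^j_a > δ^j_b, and ⊥ otherwise.

On {⊥,⊤}, the gates max and min act as OR and AND. The comparison for (b,a) is the negation of that for (a,b). So we can evaluate any Boolean circuit on these comparisons. With s^{O(1)} gates we obtain controls C_{a,i}, equal to ⊤ if δ^j_a has rank i, and to ⊥ otherwise.

*Sorted banks.* Given data y_i indexed by rank, feed input a of a bank with max_i min{y_i, C_{a,i}}. From its outputs y′_a, form the new i-th output max_a min{y′_a, C_{a,i}}. In each maximum, the terms with control ⊥ are at most ⊥. So the i-th output equals y_i ± δ^j_{(i)} whenever this number and y_i both lie in [⊥,⊤], whatever the other data are.

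*The next level.* For a positive bank of level j+1, send each y_i through rank i+1 of one positive sorted bank, and then through rank i of one negative sorted bank. Exchanging the two ranks gives a negative bank.

Suppose |y_i − z| ≤ 3R_{j+1}. By (3), 3R_{j+1} ≤ R_j. So the input, the intermediate value and the output all lie in [⊥,⊤], and the bank is correct.

*Size.* Excluding controls, the size b_j of a bank satisfies b_{j+1} ≤ 2b_j + O(s²). Hence b_j = O(2^j s²) = O(s³). The controls of one level use O(Ps²) banks and s^{O(1)} further gates. There are J levels. ∎

**Theorem 17 (lower bound with reuse).** For every large n, there is a loop-free uniform random game with two exits and at most n positions whose front has n^{Ω(log n)} points with probability 1 − o(1).

*Proof.* Assume (3). Since R_{j+1} ≥ G_j, we have R_j ≤ P·R_{j+1}. Implement a fold by R_j by applying a fresh copy of the circuit of Lem. 16 to z = min{X,Y}. Fold P times by each of R₁,…,R_J, and output the minimum. By Lem. 14, this gives a folding game with s^{O(1)} positions. By Lem. 9, its front has at least

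$$R_0/R_J\ \ge\ s^{J/3}\ =\ 2^{(\log_2 s)^2/12}$$

points. Choose the largest s = 16^J for which the game has at most n positions. Then s = n^{Ω(1)}. ∎

Adding unconnected exits extends this to every k ≥ 2. Together with Thm. 13, it gives the order n^{Θ(log n)}.

## 6 Diagrams with Reuse and Loops

The proof of Thm. 13 uses that values are Lipschitz in the weights. A loop breaks this, since the sign of a tiny cycle weight can decide the winner. The next theorem shows that this is a substantial obstacle.

We use Lueker's theorem [13] in the following form. There is a constant γ ∈ (0,1) such that, for independent ω₁,…,ω_s uniform on [−1,1], with probability 1 − 2^{−Ω(s)} every point of [−1/2,1/2] is within 2^{−γs} of a subset sum of the ω_i.

**Theorem 18 (obstacle for loops).** If NP ⊆ P/poly, there are uniform random games with three exits, at most n positions, and E|Fr(A)| ≥ 2^{n^{Ω(1)}}. Hence a general bound of 2^{n^{o(1)}} for such games would imply NP ⊄ P/poly, and so P ≠ NP.

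*Proof.* We use the labels and blocks of §5.2. Let s be large, ℓ = ⌊γs⌋ and P = 16s⁴.

*Bits and adders.* A position from which no exit is reachable has value +∞ (true) or −∞ (false). A *bit* is a pair of such positions with opposite values. Positions of ∃ and ∀ compute OR and AND, and negation exchanges the pair. So games can evaluate Boolean circuits on bits.

A *switch* is an ∃-block leading to two ∀-blocks. Each ∀-block may continue, or move to its own member of a given bit. Player ∃ loses if she chooses the false side, and ∀ loses if he leaves on the true side. The bit thus selects the continuation.

Let each switch choose between a block of weight Σ and one of weight Σ + ω_i or Σ − ω_i. A chain of switches then gives an *adder*. For an integer vector a ∈ [−3P,3P]^s specified by bits, it behaves as a path of weight ⟨a,ω⟩ + DΣ, where D = s^{O(1)} is fixed.

Close the adders for a and −a into two cycles. If |⟨a,ω⟩| > D|Σ|, they form a bit giving the sign of ⟨a,ω⟩.

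*A rare event.* Put ξ_i = ω_i/ω₁, and consider these conditions:

- (a) ω₁ ∈ [1/2,1] and |ω₂ + ⋯ + ω_s| ≤ 1/2;
- (b) the conclusion of Lueker's theorem holds;
- (c) for all i ≥ 2 and 0 ≤ b ≤ ℓ, the distance from ξ_i to 2^{−b}ℤ is at least 2^{−b}s^{−3};
- (d) D|Σ| ≤ 2^{−ℓ−1}.

Condition (a) has probability Ω(s^{−1/2}), by Chebyshev's inequality and the symmetry and unimodality of the sum. The probability that ω₁ ≥ 1/2 and (b) or (c) fails is O(1/s). Given ω₁,…,ω_s satisfying (a), the two remaining weights satisfy (d) with probability Ω(2^{−ℓ}/D). So all four conditions hold with probability at least 2^{−ℓ}/s^{O(1)}. Assume that they do.

*Reading the weights.* We compute η_i = 2^{−b}⌊2^bξ_i⌋, as bits, for b = 0,…,ℓ. Always η₁ = 1. For b = 0, it suffices to test the signs of ω_i − θω₁ for θ ∈ {−1,0,1}. These tests are valid by (c) and (d).

Suppose η is known at precision b, and let y ∈ [−1/2,1/2] be a given dyadic number. Applying (b) to yω₁ shows that some set S satisfies |Σ_{i∈S}η_i − y| ≤ (s+2)2^{−b}. Since NP ⊆ P/poly, a polynomial-size Boolean circuit finds such a set. It satisfies

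$$\Big|\sum_{i\in S}\xi_i-y\Big|\le 4s\,2^{-b}.\tag{4}$$

For b < ℓ and i ≥ 2, the next digit of ξ_i is determined by the sign of ξ_i − θ, where θ = η_i + 2^{−b−1}. Write Pθ = u + y with u an integer and |y| ≤ 1/2. Find S as in (4), and put a = Pe_i − ue₁ − 1_S.

Then ⟨a,ξ⟩ is within 4s2^{−b} of P(ξ_i − θ). By (c), the latter has absolute value at least 8s2^{−b}. So ⟨a,ω⟩ has the desired sign, and its absolute value is at least 2^{−ℓ}. By (d), our sign test is valid.

*Folding.* Let J = ℓ − ⌈log₂(100s)⌉. For j ∈ [J], apply (4) with b = ℓ and y = 2^{−j}. The adder for the resulting set has weight d_j within 5s2^{−ℓ} of 2^{−j}ω₁. This is a relative error of at most 1/10. Hence d_{j−1} ≤ 3d_j and d₁/d_J ≥ 2^{J−2}.

Lem. 9 gives a folding game of size s^{O(1)} with at least 2^{J−2} finite points. Combine two copies, with the same labels, by Lem. 10. The result has three exits, and at least 4^{J−2} points on our event. Its expected front size is therefore at least

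$$2^{-\ell}\,4^{J-2}/s^{O(1)}=2^{\Omega(s)}.\qquad∎$$

## 7 Consequences for Compositional Solving

**Several Entrances.** The meager semantics of [18] compares strategies at all entrances simultaneously. Random weights do not control its size.

**Proposition 19 (joint pruning).** For every even n ≥ 4, there is a loop-free independent random game with two entrances, two exits and n positions whose meager semantics almost surely contains at least 2^{n/2−2} pairs of outcomes.

*Proof.* Take n/2 layers of two ∀-positions, with all edges from each layer to the next. Attach the entrances to the first layer and the exits to the last.

Consider the strategies that lead from entrance i to exit i for both i. Their two plays are disjoint, since memoryless plays that meet end at the same exit. So the two weights always sum to the total weight of the game. There are 2^{n/2−2} such pairs of plays, and their weights are almost surely distinct.

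In the order of [18], such a pair can be dominated only by a pair with the same exits and no larger weights. Hence none is pruned. ∎

In this example, the front at each entrance has one point. This suggests pruning each entrance separately, as [17] does for parity games.

**Corollary 20 (entrance-wise solving).** Fix k. Consider a string diagram of size at most n, over φ-random components of bounded size, whose composed game has at most n positions. Suppose each subdiagram has at most k open ends. The fronts at all entrances of all subdiagrams can be computed bottom-up in an expected number of arithmetic operations that is

1. (nφ)^{O(1)} if no component is reused;
2. φ^{O(1)}n^{O(log n)} if the composed game is loop-free.

The proof, in Appendix C, uses the moment bounds with c = 4k.

**Discussion.** We return to the two parameters singled out in [18].

- *Arity.* Without reuse and for bounded out-degree, each additional exit multiplies the largest expected front size by a factor of order n²φ, in the range of Thm. 12. Additional entrances can cause exponential growth if they are pruned jointly.
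- *Repetition.* In loop-free diagrams, reuse raises the largest expected front size from polynomial to n^{Θ(log n)}, and no further.

All our bounds refer to the composed game, which can be much larger than a description that shares components. For diagrams with both reuse and loops, such as the mining benchmark of [18], we prove no general upper bound. Thm. 18 concerns the expectation and relies on a rare event, so a quasi-polynomial bound with high probability remains possible there.

## A Proof of Lem. 3

Let y be a certificate with y(v) ≥ θ, and let σ choose successors that maximize y. Along any σ-consistent path from v, the values of y remain finite. The weight of any segment is at least the decrease of y along it. So no negative cycle or stuck ∃-position is reached, and every play to an exit pays at least θ.

Conversely, let σ guarantee θ from v. For a position u reachable from v under σ, let y(u) be the least cost of a finite σ-consistent path from u. The cost is the weight of the path plus x_j if it ends at exit j, and its weight plus a constant M if it ends at a position. The minimum exists because there is no reachable negative cycle. Put y = −∞ at the other positions. This is a certificate, and y(v) ≥ θ for large M.

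This characterization gives p_x(v) ≤ w(v) + opt_v p_x. For the converse, let θ ≤ w(v) + opt_v p_x be real. Choose a certificate with y(u) ≥ θ − w(v) for one successor u if v belongs to ∃, and for each successor otherwise. A pointwise maximum of certificates is a certificate, where the empty maximum is −∞ at all positions. Raising its value at v to θ, if necessary, keeps it a certificate. ∎

## B Proof of Lem. 15

We may assume s is large. For j = 0, with probability 1 − O(1/s) we have

$$1/2\le R_0\le1,\qquad G_0\ge s^{-4},\qquad R_1\le 4(\ln s)/s .$$

The second bound is a union bound over pairs. The third holds because a given spacing exceeds 2y with probability (1−y)^s. These bounds imply (3).

The list δ¹ has the law of a positive random multiple of a list of independent exponentials of rate one. For j ≥ 1, the claims are invariant under scaling. So we may assume that δ¹ is such a list.

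Take independent exponentials and condition on their order. By memorylessness, the spacings are independent exponentials. The rate of the spacing above rank i is the sum of the rates of the entries of rank greater than i.

For the spacings used in δ^{j+1}, this sum has between s_j/2 and s_j terms. By induction, conditional on the orders of the earlier lists, δ^j consists of independent exponentials whose rates are within a factor κ = 2^{j−1} of each other. For j < J we have κ ≤ s^{1/4} and s_j ≥ s^{3/4}.

Rescale so that the rates of δ^j lie in [1,κ]. Given also the order of δ^j, the rates of δ^{j+1} are at least s_j/2. With probability 1 − O(1/s),

$$1/\kappa\le R_j\le2\ln s,\qquad G_j\ge s^{-4},\qquad R_{j+1}\le 4(\ln s)/s_j .$$

Here the lower bound on R_j fails with probability at most (1 − 1/e)^{s_j}. The bound on G_j fails with probability at most s²κs^{−4}. The two upper bounds follow from exponential tails and a union bound.

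Hence R_{j+1}/R_j ≤ 4(ln s)/√s ≤ s^{−1/3}, and PG_j ≥ s ≥ 2R_j. Sum the failure probabilities over j. ∎

## C Proof of Cor. 20

*Normal forms.* The entrance-wise fronts of a game determine a normal form. At each entrance, ∃ chooses a point a of its front. Then ∀ chooses j with a_j < ∞, and the play reaches exit j through a position of weight a_j. All other weights are zero, and one collecting position precedes each exit. This game has the same fronts.

*Substitution.* Replacing a subgame by its normal form preserves the fronts of any composite. To see this, put a position of weight zero on each connecting wire; this changes no front.

By Lem. 3 and closure under maxima, an assignment y on these wires extends to a certificate inside the subgame iff, at each entrance, y is at most the value of the subgame for the exit values given by y. By (1), this condition depends only on the fronts. So the values of the composite are unchanged.

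These values determine its fronts. Indeed, a vector a is dominated by a point of the front iff the value at x = −a is nonnegative.

*Running time.* Solve the components by enumeration. At each operation, compose the normal forms of the arguments. If their fronts have at most X ≥ 1 points, then ∃ has at most X^{2k} strategies in the composite. Each leaves O(k²) reachable positions, so its safety and outcome at each entrance are found in O_k(1) operations.

Removing dominated outcomes takes O_k(X^{4k}) operations. We can take X^{4k} to be at most one plus the sum of the 4k-th powers of the front sizes involved. Take expectations, and apply Thm. 12(1) or Thm. 13 with c = 4k to each entrance of each subdiagram. ∎
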